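# A Short Proof of Point Identification under Rank Stickiness via Shifting and Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang (2026) shows that two marginals and a rank stickiness parameter $\rho\in(0,1]$ determine the joint distribution of potential outcomes. That proof quotes Brenier's theorem for $\rho=1$ and the existence theory of the Sinkhorn system for $\rho<1$. We give a short proof that quotes neither. For $\rho=1$, shifting two equal masses in opposite directions shows that the control outcome decides whether the treated outcome exceeds a given threshold. This fixes the joint distribution function. For $\rho<1$, we clip the Sinkhorn iteration to a fixed interval. The iterates increase, and conservation of mass shows that the clipping is inactive in the limit. The proof gives existence and uniqueness of the coupling in every dimension and, for $\rho<1$, its exponential form and uniqueness of the potentials. It needs no densities when $\rho<1$, and only one when $\rho=1$.

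***Keywords—*** treatment effect distribution, identification, optimal transport, Sinkhorn system, monotone iteration.

## 1 Introduction

Two programs can raise mean earnings by the same amount while one helps everybody and the other harms a majority. Telling them apart requires the treatment effect distribution (TED), the law of $Y_1-Y_0$. An experiment reveals only the marginal laws $\mu$ and $\nu$ of the potential outcomes $Y_0$ and $Y_1$. Liang (2026) closes this gap by taking the joint law to be the *Bregman-Sinkhorn copula*, the solution of

$$
\max_{\pi\in\Pi(\mu,\nu)}\ \tfrac12\,\mathbb E\,\langle Y_0-Y_0',\,Y_1-Y_1'\rangle-\epsilon\,\mathsf{KL}(\pi\mid\mu\otimes\nu),\qquad \epsilon:=\frac{1-\rho}{\rho}. \tag{1.1}
$$

Here $(Y_0,Y_1)$ and $(Y_0',Y_1')$ are independent with law $\pi$. The main theorem of that paper (Theorem 4.2 there) states that (1.1) determines a unique coupling for each $\rho\in(0,1]$. Its proof cites Brenier (1991) for $\rho=1$. For $\rho<1$, it cites the existence of Sinkhorn potentials and proves their uniqueness by interpolation and contraction.

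A complete proof must supply the cited results, and the known routes take several stages. At $\rho=1$, one can construct a convex potential, by duality (Gangbo, 1994) or cyclical monotonicity (McCann, 1995), and then differentiate it almost everywhere. More economically, one can prove that an optimal coupling has monotone support, and then that a monotone set is almost everywhere a graph (see Zarantonello, 1973; Champion and De Pascale, 2014).

At $\rho<1$, strict convexity of entropy shows at once that there is at most one solution. The work lies in existence and in the exponential form that defines the copula. These have been obtained from entropy projections (Csiszár, 1975; Nutz, 2021), contraction in Hilbert's metric (Franklin and Lorenz, 1989; Chen et al., 2016), compactness in the dual problem (Di Marino and Gerolin, 2020), and the monotone scheme of Fortet (1940).

We replace each route by one short argument. At $\rho=1$, a single explicit competitor takes us from optimality to the joint distribution function, with no potentials, supports, monotone sets or differentiation theorems. The closest idea we know is that of Cavalletti and Huesmann (2015, Lemma 5.1), who use the fact that two slightly displaced copies of a set of positive measure must overlap. They work on the contact set of a pair of Kantorovich potentials, whereas we displace the coupling itself. The final step, averaging two maximizers, is classical.

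At $\rho<1$, we shorten Fortet's method, of which Essid and Pavon (2019) and Léonard (2019) give modern accounts. The iteration map, its monotonicity, its mass identity and the idea of truncating it are all Fortet's. His lower cutoff tends to zero, which accommodates more general kernels but requires a substantial argument that the limit does not vanish. Our observation is that on a compact outcome space both cutoffs can stay fixed, far enough apart that at most one of them binds. No contraction estimate, compactness of a function class or semicontinuity of entropy is then needed. The results themselves are known, and our contribution is these two shortcuts.

We now fix notation. The outcome space $\mathcal Y\subset\mathbb R^d$ is compact, $\mu$ and $\nu$ are Borel probability measures on it, and $\Pi(\mu,\nu)$ is the set of their couplings. We write $x$ for a control outcome and $y$ for a treated outcome. The first term of (1.1) expands to $\int\langle x,y\rangle\,d\pi-\langle\int x\,d\mu,\int y\,d\nu\rangle$, so (1.1) has the same maximizers as

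$$
J_\rho(\pi):=\int\langle x,y\rangle\,d\pi-\epsilon\,\mathsf{KL}(\pi\mid\mu\otimes\nu).
$$

The entropy term is absent when $\rho=1$. Beyond basic integration theory (Fubini, Radon–Nikodym, bounded convergence), the proof uses three textbook facts.

- **(F1)** If $g\in L^1(\mathbb R^d)$, then $\int|g(x+h)-g(x)|\,dx\to0$ as $h\to0$.
- **(F2)** The Borel probability measures on a compact metric space form a weakly compact set.
- **(F3)** For probability measures, $\mathsf{KL}(\pi\mid\gamma)\ge0$, with equality exactly when $\pi=\gamma$.

## 2 Rank Preservation and Mass Shifting

Call a unit *high* if its treated outcome exceeds a threshold in some direction, and *low* otherwise. Moving the control outcomes of high units forward in that direction, and those of equally many low units backward, increases $J_1$. If $\mu$ has a density and the two groups overlap, this can be done without changing the marginals.

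**Proposition 2.1** (Threshold events). *Suppose $\mu$ is absolutely continuous and $\pi$ maximizes $J_1$ over $\Pi(\mu,\nu)$. Let $H=\{y:\langle e,y\rangle>q\}$, where $e\in\mathbb R^d$ and $q\in\mathbb R$. Then there is a Borel set $A$ such that $\mathbf 1_H(y)=\mathbf 1_A(x)$ for $\pi$-almost every $(x,y)$.*

*Proof of Proposition 2.1.* Let $f,g:\mathbb R^d\to[0,\infty)$ be Borel densities of $\pi(\,\cdot\times H)$ and $\pi(\,\cdot\times H^c)$ with respect to Lebesgue measure. Fix $t>0$ and set $m(x):=\min\{f(x),g(x+te)\}$. With $0/0:=0$, define

$$
d\alpha:=\frac{m(x)}{f(x)}\,\mathbf 1_H(y)\,d\pi,\qquad
d\beta:=\frac{m(x-te)}{g(x)}\,\mathbf 1_{H^c}(y)\,d\pi .
$$

Then $\alpha+\beta\le\pi$, and the first marginals of $\alpha$ and $\beta$ have densities $m(x)$ and $m(x-te)$. In particular, $\alpha$ and $\beta$ have equal mass.

Let $\alpha'$ be the image of $\alpha$ under $(x,y)\mapsto(x+te,y)$, and $\beta'$ the image of $\beta$ under $(x,y)\mapsto(x-te,y)$. These shifts exchange the two first marginals and preserve the second marginals. Hence $\tilde\pi:=\pi-\alpha-\beta+\alpha'+\beta'$ belongs to $\Pi(\mu,\nu)$. By optimality and equality of the masses,

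$$
0\ \ge\ J_1(\tilde\pi)-J_1(\pi)
= t\int\bigl(\langle e,y\rangle-q\bigr)\,d\alpha+t\int\bigl(q-\langle e,y\rangle\bigr)\,d\beta .
$$

The first integrand is positive on $H$ and the second is nonnegative on $H^c$. Thus $\alpha=0$, so $m=0$ almost everywhere. Consequently

$$
\int\min\{f,g\}\,dx\le\int|g(x+te)-g(x)|\,dx .
$$

Letting $t\downarrow0$ and using (F1) gives $fg=0$ almost everywhere. For $A:=\{f>0\}$, we conclude that $\pi(A^c\times H)=\int_{A^c}f\,dx=0$ and $\pi(A\times H^c)=\int_A g\,dx=0$. ∎

## 3 Bregman-Sinkhorn Copula

In this section $\rho\in(0,1)$, so $\epsilon>0$, and the marginals are arbitrary.

### 3.1 Sinkhorn Potentials and Clipping

The Sinkhorn system asks for functions $\phi,\psi$ such that, for all $x,y\in\mathcal Y$,

$$
\phi(x)=\epsilon\log\int e^{(\langle x,y'\rangle-\psi(y'))/\epsilon}\,d\nu(y'),\qquad
\psi(y)=\epsilon\log\int e^{(\langle x',y\rangle-\phi(x'))/\epsilon}\,d\mu(x'). \tag{3.1}
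$$

**Proposition 3.1** (Existence of potentials). *The system (3.1) has a continuous solution.*

*Proof of Proposition 3.1.* Put $k(x,y):=e^{\langle x,y\rangle/\epsilon}$ on $\mathcal Y\times\mathcal Y$, and $M:=\max k/\min k$. For a positive Borel function $v$ bounded away from $0$ and $\infty$, define the positive continuous functions

$$
Uv(x):=\int\frac{k(x,y)}{v(y)}\,d\nu(y),\qquad
Sv(y):=\int\frac{k(x,y)}{Uv(x)}\,d\mu(x).
$$

The map $S$ has three properties.

- (a) If $v\le w$, then $Sv\le Sw$, because each of the two steps reverses order.
- (b) $\max Sv\le M\min Sv$, because $k(x,y)\le Mk(x,y')$ for all $x,y,y'$.
- (c) $\int (Sv/v)\,d\nu=\int (Uv/Uv)\,d\mu=1$, by Fubini's theorem.

Set $v_0:=1$ and $v_{n+1}:=\min\{M,\max\{1,Sv_n\}\}$. Since $v_1\ge v_0$, property (a) shows that $v_n$ increases to a Borel function $v$ with values in $[1,M]$. Bounded convergence gives $Uv_n\to Uv$ and then $Sv_n\to Sv$ pointwise. Therefore

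$$
v=\min\{M,\max\{1,Sv\}\}.
$$

If $\min Sv\ge1$, then $v\le Sv$ everywhere. Otherwise (b) gives $\max Sv<M$, and $v\ge Sv$ everywhere. In either case $Sv/v-1$ has one sign, so (c) forces $Sv=v$ $\nu$-almost everywhere.

Take $\phi:=\epsilon\log Uv$ and $\psi:=\epsilon\log Sv$. The first equation of (3.1) reads $Uv=U(Sv)$, which holds everywhere because $U$ ignores $\nu$-null sets. The second is the definition of $S$. ∎

### 3.2 Relative Entropy Representation

The following standard identity (see Csiszár, 1975; Nutz, 2021) connects (3.1) to the variational problem.

**Proposition 3.2** (Entropy representation). *Let $(\phi,\psi)$ be a continuous solution of (3.1), and define*

$$
d\gamma:=e^{(\langle x,y\rangle-\phi(x)-\psi(y))/\epsilon}\,d\mu(x)\,d\nu(y). \tag{3.2}
$$

*Then $\gamma\in\Pi(\mu,\nu)$, and every $\pi\in\Pi(\mu,\nu)$ satisfies*

$$
J_\rho(\pi)=\int\phi\,d\mu+\int\psi\,d\nu-\epsilon\,\mathsf{KL}(\pi\mid\gamma). \tag{3.3}
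$$

*Proof of Proposition 3.2.* By (3.1), the density in (3.2) integrates to one in each variable, so $\gamma$ is a coupling. The logarithm of this density is bounded. Hence, with both sides possibly $+\infty$,

$$
\epsilon\,\mathsf{KL}(\pi\mid\mu\otimes\nu)=\epsilon\,\mathsf{KL}(\pi\mid\gamma)+\int\bigl(\langle x,y\rangle-\phi(x)-\psi(y)\bigr)\,d\pi .
$$

Since $\pi$ has marginals $\mu$ and $\nu$, this is (3.3). ∎

## 4 Identification

Liang (2026) assumes that $\mathcal Y$ is compact and that both marginals have strictly positive Lebesgue densities. The following weaker assumption is enough.

**Assumption 4.1.** (i) The outcome space is a compact subset of $\mathbb R^d$. (ii) If $\rho=1$, then $\mu$ has a Lebesgue density.

**Theorem 4.2** (Nonparametric identifiability). *Let $\rho\in(0,1]$ and let Assumption 4.1 hold. Then (1.1) has exactly one maximizer $\pi_\rho$. If $\rho<1$, then (3.1) has a continuous solution, unique up to $(\phi,\psi)\mapsto(\phi-c,\psi+c)$ with $c\in\mathbb R$, and $\pi_\rho$ is given by (3.2).*

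*Proof of Theorem 4.2.* **Case $\rho=1$.** The set $\Pi(\mu,\nu)$ is nonempty and weakly closed, and $J_1$ is weakly continuous. A maximizer therefore exists by (F2).

Let $\pi$ and $\pi'$ be maximizers. By linearity, so is $\bar\pi:=(\pi+\pi')/2$. Fix $q\in\mathbb R^d$ and let $Q:=\{y:y\le q\text{ coordinatewise}\}$. Apply Proposition 2.1 to $\bar\pi$ in each coordinate direction, with thresholds $q_1,\dots,q_d$, to obtain sets $A_1,\dots,A_d$. Put $C:=\bigcap_i A_i^c$. Then $\mathbf 1_Q(y)=\mathbf 1_C(x)$ almost surely under $\bar\pi$, and hence under both $\pi$ and $\pi'$. For every Borel set $B$,

$$
\pi(B\times Q)=\mu(B\cap C)=\pi'(B\times Q).
$$

Thus $\pi$ and $\pi'$ have the same distribution function, and $\pi=\pi'$.

**Case $\rho<1$.** Proposition 3.1 provides a solution $(\phi,\psi)$. By (3.3) and (F3), its coupling (3.2) is the unique maximizer.

Any other continuous solution $(\phi',\psi')$ yields the same maximizer, so $\phi'(x)+\psi'(y)=\phi(x)+\psi(y)$ for $\mu\otimes\nu$-almost every $(x,y)$. By Fubini's theorem, there is a constant $c$ with $\psi'=\psi+c$ $\nu$-almost everywhere. The first equation of (3.1) then gives $\phi'=\phi-c$ everywhere, and the second gives $\psi'=\psi+c$ everywhere. ∎

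*Remark 4.3.* Assumption 4.1(ii) cannot simply be dropped. If $\mu$ is uniform on $\{(\pm1,0)\}$ and $\nu$ is uniform on $\{(0,\pm1)\}$, then every coupling maximizes $J_1$.

## 5 Application to Treatment Effects

Random assignment identifies $\mu$ and $\nu$. Under the model (1.1), Theorem 4.2 then identifies the TED, for each given $\rho$, as the image of $\pi_\rho$ under $(x,y)\mapsto y-x$.

For $\rho<1$ the theorem allows atoms, so it covers binary outcomes and bounded earnings with a mass at zero. It also applies to the empirical distributions of the two treatment arms. The same proof therefore shows that the plug-in copula exists and is unique in every sample with both arms nonempty.

## A Connection to the Brenier Map

The description of $\pi_1$ by a convex gradient is not part of the identification theorem, and nothing above uses it. For completeness, we recover it by a standard limiting argument (compare Nutz and Wiesel, 2022). We use the Arzelà–Ascoli theorem and the following fact: a finite convex function on $\mathbb R^d$ is differentiable almost everywhere, and at such points its gradient is its only subgradient (Rockafellar, 1970, Theorems 25.1 and 25.5).

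**Proposition A.1** (The limit $\rho\to1$). *If $\mu$ is absolutely continuous, then $\pi_\rho\to\pi_1$ weakly as $\rho\uparrow1$. Moreover, there is a convex $\Phi:\mathbb R^d\to\mathbb R$ such that $y=\nabla\Phi(x)$ for $\pi_1$-almost every $(x,y)$.*

*Proof of Proposition A.1.* Let $\rho_n\uparrow1$, and take solutions $(\phi_n,\psi_n)$ of (3.1) with $\psi_n$ vanishing at a fixed point of $\mathcal Y$. By (3.1), they are Lipschitz with constant $\max_{y\in\mathcal Y}|y|$ and uniformly bounded. Along a subsequence, $(\phi_n,\psi_n)\to(\phi,\psi)$ uniformly and $\pi_{\rho_n}\to\pi\in\Pi(\mu,\nu)$ weakly.

Write $D_n(x,y):=\phi_n(x)+\psi_n(y)-\langle x,y\rangle$, with limit $D$. By (3.2),

$$
\int e^{-D_n/\epsilon_n}\,d(\mu\otimes\nu)=1,\qquad
\int D_n\,d\pi_{\rho_n}=-\epsilon_n\,\mathsf{KL}(\pi_{\rho_n}\mid\mu\otimes\nu)\le0 .
$$

The first relation, Fatou's lemma and continuity give $D\ge0$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$, a set that carries every coupling. The second then gives $D=0$ $\pi$-almost surely. So $\pi$ minimizes the integral of $D$ over couplings, which means that it maximizes $J_1$. Theorem 4.2 gives $\pi=\pi_1$, and convergence follows because the sequence was arbitrary.

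Finally, let $\Phi(x):=\max_{y'\in\operatorname{supp}\nu}\{\langle x,y'\rangle-\psi(y')\}$. For $\pi_1$-almost every $(x,y)$, the maximum is attained at $y$, so $y$ is a subgradient of $\Phi$ at $x$. Since $\mu$ is absolutely continuous, $y=\nabla\Phi(x)$ almost surely. ∎
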